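# When does Monte-Carlo tree search track the regularized policy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** AlphaZero's visit distribution is commonly read as an approximate solution of a regularized policy optimization problem. The $O(1/N)$ bound behind this reading, due to Grill et al. (2020), assumes that the solution stays constant during search, although every simulation changes the problem. We remove this assumption and determine when the two policies agree in the limit, at every node of a finite search tree with one or two players. With a unique optimal action, the error has order $1/N$. With several optimal actions and noise-free optimal play, the error vanishes polynomially. It is then $O(1/\sqrt N)$ for almost every prior, and this rate is sharp. Random rewards add at most one logarithm to these rates. With several optimal actions and noisy optimal play, the error almost surely does not vanish. Finally, MuZero's slowly growing exploration coefficient restores convergence at every node.

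## 1 Introduction

AlphaZero and MuZero (Silver et al., 2017; Schrittwieser et al., 2020) act and learn from the visit distribution $\hat\pi$ of a Monte-Carlo tree search. Grill et al. (2020) related $\hat\pi$ to the solution $\bar\pi$ of a regularized objective built from the search Q-values. After $N$ simulations at a node with $K$ actions, their quantitative result is

$$\|\hat\pi-\bar\pi\|_\infty\le \frac{K-1}{K+N},\qquad\text{provided that }\bar\pi\text{ is constant during search.}\tag{1}$$

This connection has since been used to design selection rules (Weichart, 2025) and search algorithms (Frankston and Howard, 2026). The latter work cites it as asymptotic agreement of the two policies. Yet both the Q-values and the regularization weight keep changing, and we know of no tracking theorem that allows for this.

Other work studies different quantities. Shah et al. (2019) bound value errors for a polynomial variant of UCT, by an induction from the leaves to the root. Orseau and Munos (2024) show that AlphaZero may need doubly exponentially many simulations in the depth to find the best leaf. In bandits, Kalvit and Zeevi (2021) and Han (2026) study how UCB and Thompson sampling divide their pulls among tied arms.

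Our main contribution is a tracking theorem for the *moving* policy $\bar\pi$ produced by the search itself. It gives a necessary and sufficient condition for $\hat\pi-\bar\pi\to0$, along with upper and lower bounds on the rate. Our second contribution concerns the logarithmic growth of MuZero's exploration coefficient, which Grill et al. omit for simplicity. We prove that it makes the convergence unconditional.

Section 2 describes the search and the regularized policy. Section 3 states the results, and Section 4 discusses their consequences. All proofs are in the appendix.

## 2 Background

Consider a finite rooted tree. Taking action $a$ at an internal node $x$ leads to the child $xa$ and yields a bounded, possibly random, reward with mean $r(x,a)$. Fix $\gamma\in[-1,1]\setminus\{0\}$ and define

$$Q^\star(x,a)=r(x,a)+\gamma V^\star(xa),\qquad V^\star(x)=\max_aQ^\star(x,a),$$

with $V^\star=0$ at the leaves. Positive $\gamma$ gives single-agent planning, and $\gamma=-1$ gives alternating zero-sum games. Random rollouts from the leaves can be included in the last reward.

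### 2.1 AlphaZero

Each internal node has a positive prior $p$ and an arbitrary value prediction $v_\theta(x)$. We measure time at a node by the number $t$ of selections already completed there. Let $n_a(t)$ be the count of action $a$, and let $m_a=n_a+1$. At time $t$, the search selects an action maximizing the *index*

$$I_a(t)=q_a(t)+\frac{p_a h(t)}{m_a(t)},\qquad h(t)=c_t\sqrt t .$$

We consider the *constant schedule* $c_t=c>0$ and MuZero's *logarithmic schedule* $c_t=c+\log\frac{t+c'+1}{c'}$, where $c,c'>0$.

A simulation descends from the root until it meets a leaf, valued at $0$, or a new internal node, valued at $v_\theta$. The rewards on its path are drawn independently of each other and of the past. Returns are backed up by $G=R+\gamma G'$. The search Q-value $q_a$ is the mean of the returns through $a$, without rescaling. Tie-breaking and the Q-values of unvisited actions may depend arbitrarily on the past, as long as those values stay uniformly bounded.

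### 2.2 Policy optimization

At a node with $K$ actions, and for $t\ge1$, Grill et al. set

$$\hat\pi_t(a)=\frac{m_a(t)}{t+K},\qquad \lambda_t=\frac{h(t)}{t+K},\qquad \bar\pi_t=\arg\max_{y}\big[q(t)^{\mathsf T}y-\lambda_t\mathrm{KL}[p,y]\big],$$

where $y$ ranges over the simplex. They show (their Appendix B.3) that

$$\bar\pi_t(a)=\frac{\lambda_tp_a}{\alpha_t-q_a(t)},\qquad \max_aq_a(t)<\alpha_t\le\max_aq_a(t)+\lambda_t ,\tag{2}$$

where $\alpha_t$ normalizes the sum. They also show (their Proposition 2) that the selected action satisfies $\hat\pi_t(a)\le\bar\pi_t(a)$.

## 3 Tracking a moving target

### 3.1 Notation

Fix a node $x$ with $K\ge2$ actions. The *tracking error* and its running mean are

$$E_N=\|\hat\pi_N-\bar\pi_N\|_\infty,\qquad \bar E_N=\frac1N\sum_{t=1}^NE_t .$$

Write $V=V^\star(x)$ and $\Delta_a=V-Q^\star(x,a)$. Let $\mathcal A^\star=\{a:\Delta_a=0\}$ be the set of optimal actions.

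**Definition 1.** An *optimal line* from $x$ is a path from $x$ to a leaf that uses only optimal actions. The node $x$ is *quiet* if all rewards on all its optimal lines are deterministic. Otherwise it is *noisy*.

Under the constant schedule, let $\ell(t)=1$ if all rewards in the tree are deterministic, and $\ell(t)=\log(t+3)$ otherwise. Under the logarithmic schedule, let $\ell(t)=\log^2(t+3)$.

### 3.2 Frozen Q-values

Even with fixed Q-values, $\bar\pi_t$ moves with $\lambda_t$, unless those values are all equal. This motion alone is harmless.

**Proposition 1.** *Under the constant schedule, if $q(t)$ is replaced by any fixed vector, then $E_N\le 2K/(K+N)$ for all $N\ge1$.*

### 3.3 AlphaZero with its own Q-values

The motion of the Q-values leads to three regimes.

**Theorem 1.** *Under the constant schedule, the following hold for every tree, every $c>0$, all positive priors and all value predictions.*

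**(i) Unique optimum.** *If $|\mathcal A^\star|=1$, then almost surely*
$$E_N=O\big(\ell(N)/N\big)\qquad\text{and}\qquad\limsup_N NE_N\ge\tfrac12 .$$
*On some trees with random rewards, $\limsup_N NE_N/\log N>0$ almost surely.*

**(ii) Quiet tie.** *If $|\mathcal A^\star|\ge2$ and $x$ is quiet, then $E_N=O(N^{-\beta})$ almost surely, for a deterministic $\beta>0$. For Lebesgue-almost every choice of the priors in the tree, almost surely*
$$E_N=O\big(\ell(N)/\sqrt N\big).$$
*If some node strictly below $x$ on an optimal line has a suboptimal action, then for all priors $\limsup_N\sqrt N E_N>0$ almost surely.*

**(iii) Noisy tie.** *If $|\mathcal A^\star|\ge2$ and $x$ is noisy, then*
$$\lim_{\delta\downarrow0}\ \limsup_N\ \mathbb P(\bar E_N\le\delta)=0 .$$
*In particular, $\mathbb P(E_N\to0)=0$, and $E_N$ does not tend to $0$ in probability.*

Thus $\hat\pi$ tracks $\bar\pi$ if and only if the node is not a noisy tie. Part (i) allows arbitrary ties and noise below $x$. Part (ii) covers a board-game position with several winning moves. Part (iii) already applies to two identical Bernoulli arms.

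For intuition, recall that $\bar\pi$ is the allocation that would make all indices equal, a view stressed by Frankston and Howard (2026). Between tied actions, an index difference $d$ corresponds to a policy difference of order $d/\lambda_N$. One atypical return moves an index by about $1/N$, and so moves $\bar\pi$ by about $1/\sqrt N$. At a quiet node such returns are rare enough for the counts to catch up. At a noisy node they occur in a positive fraction of the simulations.

In deterministic planning, the constant in part (i) is explicit. Let $\bar\Delta_a$ be $V$ minus the smallest return of a path from $x$ to a leaf that starts with $a$.

**Proposition 2.** *Assume the constant schedule, deterministic rewards, $\gamma>0$ and $|\mathcal A^\star|=1$. Then*

$$\max_{a\notin\mathcal A^\star}\frac{\bar\Delta_a}{\Delta_a}\ \le\ \limsup_N NE_N\ \le\ \sum_{a\notin\mathcal A^\star}\frac{\bar\Delta_a}{\Delta_a}.$$

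At depth one, the upper bound is the constant $K-1$ of Eq. 1. At depth two, no constant depending only on $K$ is valid. Take $\gamma=1$, let one root action pay $1$, and let the other lead to a choice between $1-\Delta$ and $0$, with $0<\Delta<1$. Then $\limsup_N NE_N=1/\Delta$.

### 3.4 Generalization to MuZero's schedule

**Theorem 2.** *Under the logarithmic schedule, $E_N\to0$ almost surely at every node of every tree. If $|\mathcal A^\star|=1$, then $E_N=O(\log^2N/N)$ almost surely. At a noisy tie,*

$$\lim_{\delta\downarrow0}\ \limsup_N\ \mathbb P\big(\bar E_N\le\delta/\log^2N\big)=0 .$$

## 4 Algorithmic consequences

Grill et al. propose acting and learning with $\bar\pi$ in place of $\hat\pi$, and expect the distinction to fade as the budget grows. At a noisy tie, it persists under the constant schedule and fades at best logarithmically under MuZero's.

The persistent difference concerns only how mass is divided among optimal actions. Lemma 3 below shows that each suboptimal action is tracked at rate $\ell(N)/N$ in every regime. Therefore, under either schedule and at every node, almost surely

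$$\sum_a\big(\hat\pi_N(a)-\bar\pi_N(a)\big)Q^\star(x,a)=O\big(\ell(N)/N\big).$$

The two policies become equally good for acting even when they remain different learning targets.

**Conclusion.** We have characterized when AlphaZero's visit distribution tracks the regularized policy on a finite tree. Unlike Eq. 1 and Proposition 1, the two theorems are asymptotic. Their constants depend on the tree and, with random rewards, on the sample path. We have not determined the best exponent in Theorem 1(ii) for the exceptional priors, whether its logarithm is needed, or the exact rate at noisy ties in Theorem 2.

## A Derivations for Section 3

### A.1 Preliminaries and five lemmas

The letter $C$ denotes finite constants independent of time. In almost sure statements they may depend on the sample path. Let $B$ be a deterministic bound on $|G-V|$ and $|q_a-V|$ at all nodes. Under both schedules, $h$ is increasing, $\ell/h\to0$, and for $s\le t$ and fixed $\rho>0$,

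$$c_t^2\le C\ell(t),\qquad h(t)-h(s)\le Cc_t(\sqrt t-\sqrt s),\qquad h(\rho t)/h(t)\to\sqrt\rho .\tag{3}$$

Every edge is used infinitely often. Indeed, at a node visited infinitely often, an action with bounded count has an index of order $h(t)$, while an action with diverging count has index $o(h(t))$.

Let $W_a(n)$ be the sum of the first $n$ returns through $a$, minus $nQ^\star(x,a)$. Let $W_x(t)$ be the sum of the returns of the first $t$ selections at $x$, minus $tV$. Let $M_a(n)$ be the sum of the first $n$ centered rewards on edge $a$. If $xa$ is a leaf, then $W_a=M_a$. Otherwise, for $n\ge1$,

$$W_a(n)=M_a(n)+\gamma W_{xa}(n-1)+\gamma\big(v_\theta(xa)-V^\star(xa)\big).\tag{4}$$

Define

$$Z_a(t)=p_ah(t)-\Delta_an_a(t)+W_a(n_a(t)).$$

In one step, $Z_a$ changes by $p_a(h(t+1)-h(t))$, plus $G-V$ if $a$ is selected and returns $G$. Substituting the definitions and using Eq. 2 gives

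$$m_a(I_a-V)=Z_a+(q_a-V),\tag{5}$$

$$\bar\pi(a)-\hat\pi(a)=\frac{\hat\pi(a)\bar\pi(a)}{\lambda p_a}(I_a-\alpha)=\frac{m_a(I_a-\alpha)}{(t+K)(\alpha-q_a)}.\tag{6}$$

Finally, put $p^-=\sum_{a\notin\mathcal A^\star}p_a$ and $\Sigma_t=\max_{b,b'\in\mathcal A^\star}|I_b(t)-I_{b'}(t)|$. The following lemmas are proved in Section A.3.

**Lemma 1.** *Let $w(n)=B+\max_{b\in\mathcal A^\star}\max_{k\le n}|W_b(k)|$. Suppose that $t\ge2K$ and that a most visited action at time $t$ is optimal. Then every $b\in\mathcal A^\star$ satisfies*

$$p_b\,h\Big(\frac t{2K}\Big)\le w(n_b(t))+\frac{Km_b(t)}t\big(h(t)+w(t)\big).$$

*In particular, if $\omega\ge c_t$ and $w(n)\le\omega\sqrt{n+1}$ for $n\le t$, then $m_b(t)\ge h(t)^2/(C\omega^2)$.*

**Lemma 2.** *Almost surely, at every internal node:*

- *(a) $|W_a(n)-W_a(n')|\le C\sqrt{(n-n')\ell(n)}$ for all actions $a$ and all $0\le n'\le n$;*
- *(b) for optimal $b$, both $I_b-V$ and $q_b-V$ are $O(\ell/h)$;*
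- *(c) for suboptimal $a$, $Z_a=O(\ell)$ and $n_a\sim p_ah/\Delta_a$;*
- *(d) $W_x(t)=\sum_{b\in\mathcal A^\star}W_b(n_b(t))-p^-h(t)+O(\ell(t))$.*

**Lemma 3.** *Almost surely, $|\hat\pi_t(a)-\bar\pi_t(a)|=O(\ell(t)/t)$ for suboptimal $a$, and*

$$E_t=O\big(\Sigma_t/\lambda_t+\ell(t)/t\big).$$

*Conversely, whenever $\hat\pi_t(b)\ge\eta$ for all optimal $b$,*

$$E_t\ge\min\{\eta/2,\ \eta^2\Sigma_t/(4\lambda_t)\}.$$

To handle ties, we use the following potential on the open simplex over $\mathcal A^\star$, for $\kappa\in\mathbb R^{\mathcal A^\star}$:

$$\Phi_\kappa(y)=\sum_{b\in\mathcal A^\star}\big(2\kappa_b\sqrt{y_b}+p_b\log y_b\big).$$

The square roots account for the bias caused by exploration deeper in the tree, and they can make $\Phi_\kappa$ nonconcave. Gradients, critical points and Hessians are taken along the simplex, while $\partial_b$ is the ordinary partial derivative. If $|\mathcal A^\star|=1$, the single point counts as critical and nondegenerate.

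**Lemma 4.**

*(a) $\Phi_\kappa$ has finitely many critical points. For fixed $\kappa$ and fixed $\sum_{b\in\mathcal A^\star}p_b$, they are all nondegenerate for almost every $(p_b)_{b\in\mathcal A^\star}$.*

*(b) Let $y^{k+1}=y^k+(\mathbf e_{b_k}-y^k)/(k+1)$ stay in a compact subset of the open simplex. Suppose that, for large $k$,*
$$\partial_{b_k}\Phi_\kappa(y^k)\ge\max_b\partial_b\Phi_\kappa(y^k)-C\varepsilon_k,\qquad k^{-1/2}\le\varepsilon_k\downarrow0 .$$
*Then $y^k$ converges to a critical point $y^\star$.*

*(c) If also $\varepsilon_{k+1}/\varepsilon_k=1-O(1/k)$, then $\|y^k-y^\star\|=O(\varepsilon_k^{\beta'})$ for some $\beta'\in(0,1]$ depending only on $\Phi_\kappa$. If all critical points are nondegenerate, one can take $\beta'=1$.*

Define finite sets $\mathcal K_x$ recursively. At a leaf, $\mathcal K_x=\{0\}$. Otherwise,

$$\mathcal K_x=\Big\{\sum_{b\in\mathcal A^\star}\kappa_b\sqrt{y_b}-p^-\ :\ \kappa_b\in\gamma\mathcal K_{xb},\ \ y\text{ critical for }\Phi_\kappa\Big\}.$$

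Call the priors *regular* if every critical point in this recursion is nondegenerate. This condition is semialgebraic, hence measurable. The finitely many vectors $\kappa$ used at $x$ depend only on the priors strictly below $x$. Lemma 4(a) and Fubini's theorem therefore show that almost all priors are regular.

**Lemma 5.** *Assume either the constant schedule with $x$ quiet, or the logarithmic schedule. Almost surely, $\liminf_t n_b(t)/t>0$ for all optimal $b$, and for some possibly random $\kappa_x\in\mathcal K_x$,*

$$|W_x(t)/h(t)-\kappa_x|+\Sigma_t/\lambda_t\to0 .$$

*In the first case, this quantity is $O\big((\ell(t)/\sqrt t)^\beta\big)$ for a deterministic $\beta\in(0,1]$, with $\beta=1$ for regular priors.*

### A.2 Proofs of the results of Section 3

**Proof of Proposition 1.** The claim is trivial for $N\le K$. For $t\ge K$, the multiplier $\lambda_t$ is nonincreasing. So is $\alpha_t$, because $\sum_ap_a/(\alpha_t-q_a)=1/\lambda_t$. Hence

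$$X_a(t):=(t+K)\bar\pi_t(a)=p_ah(t)/(\alpha_t-q_a)$$

is nondecreasing for $t\ge K$. If $a$ was last selected at a time $s\in[K,N)$, then $m_a(N)=m_a(s)+1\le X_a(s)+1\le X_a(N)+1$. Otherwise $m_a(N)=m_a(K)$.

In both cases $m_a(N)-X_a(N)\le m_a(K)$. The positive parts of these differences therefore sum to at most $2K$. Since the differences sum to zero, so do their negative parts. ∎

**Upper bounds in Theorems 1 and 2.** If $|\mathcal A^\star|=1$, then $\Sigma_t=0$ and Lemma 3 gives $E_N=O(\ell(N)/N)$. The other upper bounds follow by inserting Lemma 5 into Lemma 3. ∎

**Lower bounds in Theorem 1(i).** Let $b$ be the optimal action and let $a\ne b$. Put $Y_a=m_a(I_a-\alpha)$. By Eqs. 2 and 6 and Lemma 2,

$$(t+K)\big(\bar\pi(a)-\hat\pi(a)\big)=\frac{Y_a}{\Delta_a+o(1)}.\tag{7}$$

We have $\alpha=q_b+\lambda p_b/\bar\pi(b)$, where $\bar\pi(b)\to1$. Also $m_a\lambda$ converges, by Lemma 2(c). So Eq. 5 gives, for a constant $z_a$,

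$$Y_a=Z_a-m_a(q_b-V)+z_a+o(1).\tag{8}$$

Selecting $a$ leaves $q_b$ unchanged, so it changes $Y_a$ by $G-V+o(1)$. The average of these values $G-V$ tends to $-\Delta_a$. Hence $\limsup|Y_a|\ge\Delta_a/2$, and Eq. 7 gives $\limsup NE_N\ge1/2$.

For the logarithm, take a tree of depth one where $b$ pays $1/2$ and $a$ pays a Bernoulli$(1/4)$ reward. Then $Y_a=Z_a+O(1)$. For large $j$, the rewards of $a$ numbered $2^j+1,\dots,2^{j+1}$ contain at least $2^j/j$ disjoint blocks of length $\lfloor j/4\rfloor$. Each block consists entirely of ones with probability at least $2^{-j/2}$. By Borel–Cantelli, such a block exists for all large $j$. Across it, $Z_a$ rises by at least $\lfloor j/4\rfloor/2$, at times of order $4^j$. Thus $\limsup|Y_a(t)|/\log t>0$. ∎

**Proof of Proposition 2.** Keep the preceding notation. By Lemma 5 and Eq. 4, $\sqrt t\,(q_b-V)$ converges. So Eq. 8 becomes $Y_a=Z_a+z_a'+o(1)$ for a constant $z'_a$. Moreover,

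$$\alpha-I_b=\lambda p_b\big(1/\bar\pi(b)-1/\hat\pi(b)\big)=o(\lambda),$$

so $m_a(I_a-I_b)=Y_a+o(1)$. Therefore $Y_a\ge-o(1)$ when $a$ is selected, and $Y_a\le o(1)$ when $b$ is selected.

Once all nodes have been reached, every return through $a$ satisfies $-\bar\Delta_a\le G-V\le-\Delta_a$. The lower value occurs infinitely often. The sum $\sum_{a\ne b}Z_a$ is bounded, and each late suboptimal selection lowers it by at least $\min_{a\ne b}\Delta_a/2$. Runs of suboptimal selections thus have bounded length. Since $Z_a$ rises by at most $o(1)$ per step, we get $Y_a\le o(1)$ at all times.

It follows that $Y_a=o(1)$ just before $a$ is selected, and $Y_a=G-V+o(1)$ just after. Between selections of $a$, $Z_a$ increases. Hence $\limsup Y_a=0$ and $\liminf Y_a=-\bar\Delta_a$. By Eq. 7,

$$\limsup_N N|\hat\pi_N(a)-\bar\pi_N(a)|=\bar\Delta_a/\Delta_a .$$

The error at $b$ is minus the sum of the errors at the other actions, which gives both bounds. ∎

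**Lower bound in Theorem 1(ii).** Let $x'$ lie $j\ge1$ steps down an optimal line that starts with $b$, and suppose $x'$ has an action with gap $\Delta'>0$. By Lemma 2(a), infinitely many returns $G'$ at $x'$ satisfy $G'\le V^\star(x')-\Delta'/2$. Since $x$ is quiet, the corresponding return at $x$ obeys

$$|G-V|=|\gamma|^j|G'-V^\star(x')|\ge\delta:=|\gamma|^j\Delta'/2 .$$

At such a step, for large $t$, the value $q_b$ moves by at least $\delta/(2t)$ and the other Q-values do not move. Optimal counts are of order $t$ by Lemma 5, so the exploration terms of optimal actions move by $O(t^{-3/2})$. Hence $\max(\Sigma_t,\Sigma_{t+1})\ge\delta/(5t)$ infinitely often. The converse part of Lemma 3 finishes the proof. ∎

The statements on noisy ties are proved in Section A.4.

### A.3 Proofs of Lemmas 1 to 5

**Proof of Lemma 1.** Let $b'$ be an optimal, most visited action at time $t$, and let $s<t$ be its last selection time. Then $m_{b'}(s)\ge t/K$ and $s\ge t/K-1\ge t/(2K)$. By Eq. 5,

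$$I_b(s)-V\le I_{b'}(s)-V\le K\big(h(t)+w(t)\big)/t,$$

$$m_b(s)\big(I_b(s)-V\big)\ge p_bh(s)-w(n_b(t)).$$

Combining these gives the first claim. Under the additional hypothesis, its right side is at most $C\omega\sqrt{m_b(t)}$, because $m_b(t)\le t+1$. The second claim then follows from Eq. 3. ∎

**Proof of Lemma 2.** By Hoeffding's inequality, for a large enough deterministic $C$,

$$\mathbb P\Big(|M_a(n)-M_a(n')|>C\sqrt{(n-n')\log(n+3)}\Big)\le2(n+3)^{-3}.$$

By Borel–Cantelli, every $M_a$ almost surely satisfies the bound in (a). When $\ell=1$ this is trivial, since $M_a=0$. We now induct from the leaves. Assuming (a) at $x$, we prove (b), (c), (d), and the bound in (a) for $W_x$. Eq. 4 then gives (a) for the edge entering $x$. Note that (a) implies $q_a\to Q^\star(x,a)$.

*Step 1: optimal indices from below.* For optimal $b$, Eq. 5 and minimization over $m_b$ give

$$I_b-V\ge\frac{p_bh}{m_b}-C\sqrt{\frac{\ell}{m_b}}\ge-\frac{C^2\ell}{4p_bh}.$$

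*Step 2: suboptimal counts.* If a suboptimal $a$ is selected at a large time $s$, then Step 1 and Eq. 5 give $Z_a\ge-B-Cm_a\ell/h$ at that time. Thus

$$\Delta_an_a\le p_ah+C\sqrt{n_a\ell}+B+Cm_a\ell/h .$$

Since $\ell/h\to0$, this forces $m_a(s)=O(h(s))$, and then $Z_a(s)\ge-C\ell(s)$. For general $t$, let $s<t$ be the last selection time of $a$. Then $n_a(t)=m_a(s)=O(h(t))$ and $Z_a(t)\ge Z_a(s)-B\ge-C\ell(t)$.

*Step 3: optimal indices from above.* By Step 2, the most visited actions are eventually optimal. Lemma 1 with $\omega=C\sqrt{\ell(t)}$ gives $m_b\ge h^2/(C\ell)$ for optimal $b$. Consequently, $p_bh/m_b$ and $|q_b-V|\le C\sqrt{\ell/n_b}$ are both $O(\ell/h)$. This proves (b).

*Step 4: $Z_a$ from above.* Let $a$ be suboptimal, and let $s<t$ be the last time an optimal action was selected. By (b), $I_a(s)\le V+C\ell(s)/h(s)$. Eq. 5 and Step 2 then give $Z_a(s)\le C\ell(s)$.

Step 2 also gives $t-s=O(h(t))$, so $h(t)-h(s)=O(c_t^2)=O(\ell(t))$ by Eq. 3. With $k=n_a(t)-n_a(s)$, part (a) yields

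$$Z_a(t)\le Z_a(s)+C\ell(t)-\Delta_ak+C\sqrt{k\ell(t)}\le C'\ell(t).$$

So $Z_a=O(\ell)$. Together with $W_a(n)=o(n)$, this proves (c).

*Step 5: the returns of $x$.* Part (d) follows from (c) and the identity

$$W_x=\sum_{b\in\mathcal A^\star}W_b(n_b)+\sum_{a\notin\mathcal A^\star}(Z_a-p_ah).$$

By (a), (d) and Eq. 3,

$$|W_x(t)-W_x(s)|\le C\sqrt{(t-s)\ell(t)}+C\ell(t).$$

This is the required bound when $t-s\ge\ell(t)$. Otherwise use $|W_x(t)-W_x(s)|\le B(t-s)\le B\sqrt{(t-s)\ell(t)}$. ∎

**Proof of Lemma 3.** We have $\lambda_t\le c_t^2/h(t)=O(\ell/h)$. So Eq. 2 and Lemma 2 give $\alpha-V=O(\ell/h)$. For suboptimal $a$, it follows that $\alpha-q_a\to\Delta_a$ and

$$m_a(I_a-\alpha)=Z_a+(q_a-V)-m_a(\alpha-V)=O(\ell).$$

Eq. 6 now gives the first claim.

The errors $\bar\pi(b)-\hat\pi(b)$ of the optimal actions therefore sum to $O(\ell/t)$. If they all have the same sign, each is $O(\ell/t)$. Otherwise Eq. 6 places $\alpha$ between two optimal indices. Then $|I_b-\alpha|\le\Sigma_t$, and each error is at most $\Sigma_t/(\lambda_tp_b)$ in absolute value.

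For the converse, suppose $E_t\le\eta/2$. Then $\bar\pi(b)\ge\eta/2$ for optimal $b$, and Eq. 6 gives $|I_b-\alpha|\le2\lambda_tE_t/\eta^2$. Hence $\Sigma_t\le4\lambda_tE_t/\eta^2$. ∎

**Proof of Lemma 4.** The recursion in (b) is the Frank–Wolfe method, which Berthet and Perchet (2017) used to describe pull proportions in bandits. The level-crossing argument below is standard in stochastic approximation (Benaïm, 1999). The use of Łojasiewicz inequalities follows work on descent methods such as Absil et al. (2005). Write $\Phi=\Phi_\kappa$.

*(a)* At a critical point, all $\partial_b\Phi=\kappa_b/\sqrt{y_b}+p_b/y_b$ equal a common value $\mu$. So $u_b=\sqrt{y_b}$ solves $\mu u_b^2-\kappa_bu_b-p_b=0$, and each $\mu$ allows only finitely many points. For $\mu\ne0$, let $u_b^\pm$ be the two complex roots and consider

$$\prod_{s\in\{+,-\}^{\mathcal A^\star}}\Big(1-\sum_b(u_b^{s_b})^2\Big).$$

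This product is symmetric in each pair of roots, whose sum is $\kappa_b/\mu$ and whose product is $-p_b/\mu$. It is therefore a polynomial in $1/\mu$ with constant term $1$. It vanishes whenever $\mu$ comes from a critical point, so only finitely many $\mu$ occur.

Next fix $P=\sum_bp_b$ and define

$$\mu(y)=P+\sum_b\kappa_b\sqrt{y_b},\qquad \Psi_b(y)=\mu(y)y_b-\kappa_b\sqrt{y_b}.$$

The map $\Psi$ sends the open simplex smoothly into the hyperplane of vectors with sum $P$, and

$$\partial_b\Phi(y)=\mu(y)+\big(p_b-\Psi_b(y)\big)/y_b .$$

Hence $y$ is critical exactly when $\Psi(y)=p$. Suppose that a tangent vector $v$ lies in the kernel of the Hessian at such a point. Differentiating the last display shows that $d\Psi_b(v)/y_b$ is independent of $b$. Since $\sum_bd\Psi_b(v)=0$, we get $d\Psi(v)=0$. So degeneracy requires $p$ to be a critical value of $\Psi$. These values form a null set by Sard's theorem.

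*(b)* Work on a compact set $\{y:\min_by_b\ge\eta\}$ containing the iterates. The function

$$g(y)=\max_b\partial_b\Phi(y)-\sum_by_b\partial_b\Phi(y)$$

is bounded and Lipschitz there. It vanishes exactly at critical points and satisfies $\|\nabla\Phi\|\le Cg$. Write $g_k=g(y^k)$. Taylor's formula gives a constant $C_0>0$ such that, for large $k$,

$$\Phi(y^{k+1})-\Phi(y^k)\ge\frac{g_k-C_0\varepsilon_k}{k+1}.\tag{9}$$

Suppose $\Phi(y^k)$ does not converge. By (a), there is a closed interval $J$ of positive length, strictly between its lower and upper limits, that contains no critical value. On $\Phi^{-1}(J)$, the function $g$ is bounded away from zero. By Eq. 9, the sequence eventually increases whenever it lies in $J$. Its steps tend to zero, so it cannot cross $J$ downward infinitely often. This is a contradiction, so $\varphi_k:=\Phi(y^k)-\lim_j\Phi(y^j)$ is well defined and tends to zero.

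For $j\ge k$ we have $\|y^j-y^k\|\le2(j-k)/k$. Hence there is $\rho>0$ such that $g_j\ge g_k/2$ and $j\le2k$ whenever $k\le j\le k+\rho g_kk$. If $g_k\ge4C_0\varepsilon_k$, each of these steps raises $\Phi$ by at least $g_k/(12k)$, for a total of at least $\rho g_k^2/12$. Thus, in all cases,

$$g_k\le C\Big(\varepsilon_k+\sup_{j\ge k}|\varphi_j|^{1/2}\Big).\tag{10}$$

So every limit point of $(y^k)$ is critical. There are finitely many critical points and the steps vanish, so $y^k$ converges.

*(c)* We use the Łojasiewicz inequalities (Bierstone and Milman, 1988, Section 6). Near an isolated critical point $y^\star$ of a real-analytic $\Phi$, there are $\theta\in[1/2,1)$ and $d\ge1$ with

$$|\Phi(y)-\Phi(y^\star)|^\theta\le C\|\nabla\Phi(y)\|,\qquad\|y-y^\star\|^d\le C\|\nabla\Phi(y)\|.$$

At a nondegenerate point, Taylor's formula gives these with $\theta=1/2$ and $d=1$.

Let $\delta_k=C_1\varepsilon_k^{1/\theta}$ with $C_1$ large. For large $k$, the condition $|\varphi_k|\ge\delta_k$ implies $g_k\ge2C_0\varepsilon_k$. By Eq. 9, it then implies

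$$\varphi_{k+1}-\varphi_k\ge\frac{\max\{C_0\varepsilon_k,\ |\varphi_k|^\theta/C\}}{k+1}.\tag{11}$$

If $\varphi_k\ge\delta_k$ at some large $k$, then the sequence increases from then on, contradicting $\varphi_k\to0$. So eventually $\varphi_k<\delta_k$.

If $\varphi_k<-\delta_k$ for all large $k$, then Eq. 11 and concavity show that $|\varphi_k|^{1-\theta}$ falls by at least $(1-\theta)/(C(k+1))$ at each step. This is impossible, because the harmonic series diverges. So $\varphi_k\ge-2\delta_k$ for arbitrarily large $k$. For large $k$ this inequality passes to $k+1$, as the following two cases show.

- If $\varphi_k\ge-\delta_k$, then by Eq. 9 the next step loses at most $C_0\varepsilon_k/k\le C_0\varepsilon_k^3=o(\delta_k)$, while $\delta_{k+1}\sim\delta_k$.
- If $\varphi_k<-\delta_k$, then by Eq. 11 the next step gains at least $C_0\varepsilon_k/(k+1)$, while $\delta_k-\delta_{k+1}=O(\delta_k/k)=o(\varepsilon_k/k)$.

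Hence eventually $|\varphi_k|\le2\delta_k$. Eq. 10 gives $g_k=O(\varepsilon_k^{1/(2\theta)})$, and so $\|y^k-y^\star\|=O(\varepsilon_k^{1/(2\theta d)})$. Take for $\beta'$ the least such exponent over the critical points. ∎

**Proof of Lemma 5.** We induct from the leaves. In the first case, the optimal children of $x$ are quiet and $M_b=0$ for optimal $b$. In the second case, $M_b(n)=O(\sqrt{n\log n})=o(h(n))$. Either way, the induction hypothesis and Eq. 4 give

$$W_b(n)=\big(\kappa_b+O(\varepsilon_n)\big)h(n),\qquad\kappa_b\in\gamma\mathcal K_{xb},\quad b\in\mathcal A^\star .$$

In the first case, $\varepsilon_n=(\ell(n)/\sqrt n)^{\beta_0}$, where $\beta_0$ is the least exponent among the optimal children and leaves have exponent $1$. In the second case, read every $O(\varepsilon)$ as $o(1)$.

Lemma 1 with $\omega=Cc_t$ gives $\liminf n_b/t>0$. Let $T=\sum_{b\in\mathcal A^\star}n_b$ and $y_b=n_b/T$. By Lemma 2(c), $T=t-O(h(t))$. Therefore

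$$\frac t{h(t)}(I_b-V)=\big(\kappa_b+O(\varepsilon_t)\big)\frac{c_{n_b}}{c_t}\sqrt{\frac t{n_b}}+\frac{p_bt}{m_b}=\partial_b\Phi_\kappa(y)+O(\varepsilon_t).\tag{12}$$

Indexed by $k=T$, the vectors $y$ thus satisfy the hypotheses of Lemma 4(b). In the second case, choose for this purpose any sequence decreasing to zero that dominates both the errors and $k^{-1/2}$. So $y$ converges to a critical point $y^\star$.

All partial derivatives agree at $y^\star$, so Eq. 12 gives $\Sigma_t/\lambda_t=O(\|y-y^\star\|)+O(\varepsilon_t)$. Lemma 2(d) gives

$$W_x(t)/h(t)=\sum_b\kappa_b\sqrt{y^\star_b}-p^-+O(\|y-y^\star\|)+O(\varepsilon_t).$$

This proves the convergence. In the first case, Lemma 4(c) gives the rate with $\beta=\beta_0\beta'$, where $\beta'$ is minimized over the finitely many possible $\kappa$. For regular priors, all these exponents equal $1$. ∎

### A.4 Failure of tracking at noisy ties

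We prove, under either schedule, that

$$\lim_{\delta\downarrow0}\limsup_N\mathbb P\big(c_N^2\bar E_N\le\delta\big)=0 .\tag{13}$$

This gives the last claim of Theorem 2 and the first claim of Theorem 1(iii). The rest of Theorem 1(iii) follows because $0\le E_N\le1$, so convergence of $E_N$ to zero, pathwise or in probability, passes to $\bar E_N$.

Choose an edge $e$ with a random reward on an optimal line from $x$. Let $b$ be the first action of this line, and let $b'\ne b$ be another optimal action. We show that $I_b-I_{b'}$ accumulates too much variance to stay near zero. The argument is a discrete version of the classical local-time estimate from Tanaka's formula.

*Step 1: a likely event.* Among the first $N$ simulations that select an action at $x$, let $F_N$ count those that use a suboptimal action at or below $x$, or stop at a new internal node. Put

$$L_N=\frac{F_N}{h(N)}+\max_{e'}\max_{1\le n\le N}\frac{|W_{e'}(n)|}{c_N(nN)^{1/4}},$$

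where $e'$ ranges over the edges of the subtree rooted at $x$. We claim that $(L_N)$ is tight.

By Lemma 2(c), $F_N/h(N)$ is almost surely bounded. Iterating Eq. 4 and Lemma 2(d) gives

$$|W_{e'}(n)|\le\sum_{e''}\max_{k\le n}|M_{e''}(k)|+Ch(n)$$

with $C$ almost surely finite, and $h(n)\le c_N(nN)^{1/4}$ for $n\le N$. Doob's inequality on dyadic blocks gives

$$\mathbb E\max_{1\le n\le N}\frac{\max_{k\le n}M_{e''}(k)^2}{\sqrt{nN}}\le\sum_{2^j\le N}\frac{4\,\mathbb E[M_{e''}(2^{j+1})^2]}{\sqrt{2^jN}}=O(1).$$

This proves tightness. Fix $L$ and let $\Omega_N=\{L_N\le L\}$. From now on, $N$ is large, and all constants are deterministic but may depend on $L$.

*Step 2: enough visits.* Work on $\Omega_N$ and fix $\rho_0\in(0,1]$. Suppose that a node in the subtree reaches its own time $t=\lceil\rho_0N\rceil$ within the first $N$ selections at $x$. Its most visited actions are then optimal, because $F_N\le Lh(N)=o(N)$. Divide the inequality of Lemma 1 by $h(N)$. Each optimal action $a$ at that node satisfies

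$$p_a\sqrt{\frac{\rho_0}{2K}}\le L\Big(\frac{n_a(t)}N\Big)^{1/4}+\frac{K(1+L)}{\rho_0}\,\frac{n_a(t)}N+o(1).$$

Hence $n_a(t)/N$ is bounded below by a positive constant.

Apply this successively along the line to $e$. We obtain $\rho>0$ such that at least $3\rho N$ of the first $N$ simulations selecting at $x$ use $e$. With $t_0=\lceil\rho N\rceil$, at least $\rho N$ of them occur at times in $[t_0,N)$. One more application, at $x$, gives $\eta>0$ such that $\Omega_N$ is contained in

$$H=\{n_a(t_0)\ge2\eta N\text{ for all }a\in\mathcal A^\star\}.$$

*Step 3: drift and variance.* Let $\mathcal F_t$ contain the history up to and including the path of the simulation that selects at $x$ at time $t$, but not that simulation's rewards. Let $\chi_t$ indicate that this path contains $e$. Put

$$D_t=\sqrt N\big(I_b(t)-I_{b'}(t)\big),\qquad\xi_t=D_{t+1}-D_t .$$

On $H$, and for $t_0\le t<N$, the exploration terms contribute an $\mathcal F_t$-measurable amount $O(c_N/N)$ to $\xi_t$. If the selected action $a$ is $b$ or $b'$, there is also the term $\pm\sqrt N(G-q_a)/m_a$. Given $\mathcal F_t$, the return $G$ is a constant plus a weighted sum of independent rewards. Therefore, for a constant $\sigma>0$,

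$$|\xi_t|\le C/\sqrt N,\qquad\mathbb E[\xi_t^2\mid\mathcal F_t]\ge\sigma^2\chi_t/N .$$

On $\Omega_N$ we have $|q_a-V|\le Cc_N/\sqrt N$ for optimal $a$ throughout this window. Also, $\mathbb E[G\mid\mathcal F_t]=V$ except at no more than $F_N\le Lc_N\sqrt N$ times. So there is a constant $C_2$ such that, on $\Omega_N$ and for all $t_0\le t<N$,

$$|D_t|\le C_2c_N,\qquad\sum_{s=t_0}^{t}\big|\mathbb E[\xi_s\mid\mathcal F_s]\big|\le C_2c_N .\tag{14}$$

Off $H$, let $\tau=t_0$. On $H$, let $\tau$ be the first $t\in[t_0,N)$ at which Eq. 14 fails, or $N$ if there is none. Then $\tau$ is a stopping time, and $\tau=N$ on $\Omega_N$.

*Step 4: time spent near zero.* Fix $\varepsilon\in(0,1)$ and put $u=\varepsilon/c_N$. Let $f$ satisfy $f(0)=f'(0)=0$ and $f''=\mathbf 1_{[-2u,2u]}$. Then $f$ is convex, $|f'|\le2u$, and $0\le f(z)\le2u|z|$. For large $N$ and $t_0\le t<\tau$, we have $|\xi_t|\le u$, and hence

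$$f(D_{t+1})-f(D_t)\ge f'(D_t)\xi_t+\tfrac12\xi_t^2\,\mathbf 1\{|D_t|\le u\}.$$

Sum over $t_0\le t<\tau$ and take expectations. Eq. 14 holds before $\tau$, so

$$\frac{\sigma^2}{2N}\,\mathbb E\sum_{t=t_0}^{\tau-1}\chi_t\mathbf 1\{|D_t|\le u\}\le2u(C_2c_N+u)+2uC_2c_N\le C\varepsilon .$$

By Markov's inequality and Step 2, with probability at least $\mathbb P(\Omega_N)-C\varepsilon$, the event $\Omega_N$ holds and at least $\rho N/2$ times $t\in[t_0,N)$ have $|D_t|>u$.

At each such time, $\hat\pi_t(a)\ge\eta$ for all optimal $a$. Since $\lambda_t\le c_N/\sqrt{\rho N}$, we also have $\Sigma_t/\lambda_t\ge\sqrt\rho\,\varepsilon/c_N^2$. The converse part of Lemma 3 then gives $c_N^2\bar E_N>\rho_1\varepsilon$, for some $\rho_1>0$ independent of $\varepsilon$ and $N$. Therefore

$$\limsup_N\mathbb P\big(c_N^2\bar E_N\le\rho_1\varepsilon\big)\le\sup_N\mathbb P(L_N>L)+C\varepsilon .$$

Letting $\varepsilon\downarrow0$ and then $L\to\infty$ proves Eq. 13. ∎
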